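# Why the distillation bounds hold: an elementary perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation fits a student model to the class-probabilities predicted by a teacher. Menon et al. (2020) showed that the resulting objective obeys a bias-variance tradeoff, stated both as a mean-square bound and as a generalisation bound. How little is needed to prove it? We derive the mean-square bound from independence, the triangle inequality and the definition of variance, with an explicit constant that is in general optimal. We derive the generalisation bound, which previously rested on concentration for self-bounding functions, from two sums of random signs. We also determine the correct form of the mean-square bound when the teacher is random.

## 1 Introduction

In distillation, a "student" learns from the label distribution predicted by a "teacher" (Hinton et al., 2015). Menon et al. (2020) explained its benefit by treating that distribution as an estimate of the true class-probabilities. Their main result, Proposition 3, bounds the mean squared error of the student's objective through the teacher's bias and variance. Their Proposition 5 is the corresponding generalisation bound, uniform over a class of students.

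What do these results really depend on? Our answer is that both come down to bookkeeping with second moments. Our contributions are:

(i) We prove the mean-square bound by repeated use of a single identity. We also show that one intermediate expression in it must be amended for random teachers (§3).

(ii) We prove the generalisation bound from first principles, without Bennett's inequality or the entropy method, and with smaller constants (§4).

The two savings differ in size. The original proof of (i) is already short, and we keep its separation of bias from variance, so the gain there is modest. The technical weight of the tradeoff lies in a theorem cited for (ii). We replace that theorem and its supporting machinery with a one-page argument.

## 2 Background and notation

### 2.1 Multiclass classification

Let $S=\{(x_n,y_n)\}_{n=1}^N$ be i.i.d. draws from a distribution on $\mathcal X\times[L]$, and let $p^*(x)$ be the vector of probabilities $\mathbb P(y\mid x)$. Fix a loss $\ell\colon[L]\times\mathbb R^L\to[0,B]$. For a predictor $f\colon\mathcal X\to\mathbb R^L$, write $\ell(f(x))$ for the vector with entries $\ell(y,f(x))$. The risk of $f$ is
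$$R(f)=\mathbb E_x\big[p^*(x)^{\mathrm T}\ell(f(x))\big].$$

For $\mathcal H\subset[0,1]^{\mathcal X}$, the uniform covering number $\mathcal N_\infty(\epsilon,\mathcal H,m)$ is the least $M$ with the following property: given any $m$ points, some $M$ members of $\mathcal H$ approximate every member to within $\epsilon$ at all these points. We make the customary assumption that suprema over $\mathcal H$ are measurable.

### 2.2 Knowledge distillation

A teacher assigns to each $x$ a probability vector $p^{\mathrm t}(x)$. Define
$$d(x)=p^{\mathrm t}(x)-p^*(x),\qquad h_f(x)=p^{\mathrm t}(x)^{\mathrm T}\ell(f(x)),\qquad \tilde R(f;S)=\frac1N\sum_{n=1}^N h_f(x_n).$$
These are the teacher's error, the distilled loss and the distilled risk.

The teacher may be random, provided it is independent of $S$. We write $\mathbb E_{\mathrm t}$ and $\mathbb V_{\mathrm t}$ for mean and variance over the teacher, and $\mathbb E_x$ and $\mathbb V_x$ for those over the instance. The variance of a vector is the sum of the variances of its entries.

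### 2.3 Existing proofs of the tradeoff

Menon et al. (2020) prove the mean-square bound by splitting the error into variance and squared bias. They then apply Cauchy–Schwarz, equivalence of norms, Jensen's inequality and a second bias-variance decomposition. The constant is left unspecified.

For the generalisation bound they invoke Maurer and Pontil (2009, Theorem 6). The proof of that theorem starts from a concentration inequality for self-bounding functions, itself a product of the entropy method. It checks that the sample variance is self-bounding, deduces two tail bounds for it, and combines these with Bennett's inequality inside a double-sample argument.

Among later works, Dao et al. (2021) handle nonlinear losses and data reuse through localised Rademacher complexity. Zheng and Yang (2024) note that the variance reduction from a perfect teacher is the law of total variance. Fang et al. (2026) survey the area. We know of no simpler published proof of either bound than those just described.

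## 3 The tradeoff through a second-moment lens

Our tool is the definition of variance, together with its non-negativity:
$$(\mathbb E\,U)^2\;\le\;(\mathbb E\,U)^2+\mathbb V[U]\;=\;\mathbb E[U^2].\tag{$\star$}$$
We apply it to a random label, then a random instance, then a random teacher.

### 3.1 One identity suffices: the mean-square bound

The following is Proposition 3 of Menon et al. (2020), with the constant and the scope of each expectation written out.

**Proposition 1.** *Let $C=LB^2/4$. For any fixed teacher and any predictor $f$,*
$$\mathbb E_S\big[(\tilde R(f;S)-R(f))^2\big]\le\frac1N\,\mathbb V_x[h_f(x)]+C\,\big(\mathbb E_x\|d(x)\|_2\big)^2.\tag{1}$$
*For any teacher, fixed or random,*
$$\mathbb E_{\mathrm t}\Big[\big(\mathbb E_x\|d(x)\|_2\big)^2\Big]\le\mathbb E_x\Big[\|\mathbb E_{\mathrm t}\,p^{\mathrm t}(x)-p^*(x)\|_2^2+\mathbb V_{\mathrm t}[p^{\mathrm t}(x)]\Big].\tag{2}$$

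*Proof of Proposition 1.* Fix the teacher. The variables $Z_n=h_f(x_n)-R(f)$ are independent, with mean $b=\mathbb E_x[d(x)^{\mathrm T}\ell(f(x))]$ and variance $v=\mathbb V_x[h_f(x)]$. Thus $\mathbb E[Z_mZ_n]$ is $b^2+v$ when $m=n$, and $b^2$ otherwise. The left side of (1) is the average of these $N^2$ numbers, namely $b^2+v/N$.

The entries of $d(x)$ sum to zero, so subtracting $B/2$ from every loss leaves $b$ unchanged. For a uniformly random label $j$, the triangle inequality and $(\star)$ over $j$ therefore give
$$|b|\le\frac{LB}{2}\,\mathbb E_x\mathbb E_j|d_j(x)|\le\frac{LB}{2}\,\mathbb E_x\sqrt{\mathbb E_j[d_j(x)^2]}=\sqrt C\;\mathbb E_x\|d(x)\|_2.\tag{3}$$
This proves (1).

By $(\star)$ over $x$, the left side of (2) is at most $\mathbb E_x\sum_y\mathbb E_{\mathrm t}[d_y(x)^2]$. By the equality in $(\star)$ over the teacher, this is the right side of (2). ∎

For a fixed teacher, (1) and (2) are the two inequalities of the original statement. For a random teacher, averaging (1) and inserting (2) gives the bias-variance bound
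$$\mathbb E\big[(\tilde R(f;S)-R(f))^2\big]\le\frac1N\,\mathbb E_{\mathrm t}\mathbb V_x[h_f(x)]+C\,\mathbb E_x\Big[\|\mathbb E_{\mathrm t}\,p^{\mathrm t}(x)-p^*(x)\|_2^2+\mathbb V_{\mathrm t}[p^{\mathrm t}(x)]\Big].\tag{4}$$
The variance of $h_f(x)$ over teacher and instance jointly is at least $\mathbb E_{\mathrm t}\mathbb V_x[h_f(x)]$. Hence (4) also holds under that reading of the first term.

### 3.2 Discussion and implications

▷ *Can any step be dropped?* Each step proves a special case of the statement. With $p^{\mathrm t}=p^*$, (1) is the bound $v/N$ on the variance of a sample mean. With a single instance, (1) is the comparison between the two ends of (3). With a fixed teacher, (2) is the inequality in $(\star)$ for $U=\|d(x)\|_2$. Any proof must therefore establish these three facts, and ours does little else.

▷ *The constant is sharp.* Take a single instance and an even $L$. Let $p^*$ be uniform on half of the labels, each with loss $0$. Let $p^{\mathrm t}$ be uniform on the other half, each with loss $B$. Then $\|d\|_2^2=4/L$, and both sides of (1) equal $B^2$.

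▷ *Where the teacher average belongs.* Menon et al. allow random teachers, and write the last term of (1) as $C(\mathbb E\|d(x)\|_2)^2$. If this inner expectation includes the teacher, the inequality fails for every constant $C$ depending only on $\ell$ and $L$.

To see this, take one instance, $p^*=(1,0)$ and loss vector $(0,1)$. Let the teacher be $(0,1)$ with probability $\theta$, and $p^*$ otherwise. The mean squared error is $\theta$, while the proposed bound is at most $\theta/N+2C\theta^2$. The bound is the smaller of the two when $N\ge2$ and $0<\theta<1/(4C)$.

The cause is that a shared random teacher correlates the $Z_n$. The teacher average must sit outside the square, as in (2). The final bound (4) is unaffected.

## 4 The tradeoff meets generalisation

We now let the student depend on $S$. The idea is to measure deviations against the pooled variance of two samples, which does not change when points are swapped between them. The population variance then never needs to be estimated.

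### 4.1 Two sums of signs suffice: the generalisation bound

We need only the simplest case of Hoeffding's (1963) inequality. For independent uniform signs $\sigma_n$, reals $\gamma_n$ with $\sum_n\gamma_n^2\le K$, and $\tau\ge0$,
$$\mathbb P\Big(\sum_n\sigma_n\gamma_n>\sqrt{2\tau K}\Big)\le e^{-\tau}.\tag{5}$$
Indeed, $\mathbb E\,e^{\lambda\sum_n\sigma_n\gamma_n}=\prod_n\cosh(\lambda\gamma_n)\le e^{\lambda^2K/2}$, and Markov's inequality with $\lambda=\sqrt{2\tau/K}$ gives (5). The case $K=0$ is trivial.

For $a\in\mathbb R^N$, let $\bar a$ be its mean and $s(a)=\big(\frac1N\sum_n(a_n-\bar a)^2\big)^{1/2}$ its standard deviation.

**Lemma 2.** *Form $a,a'$ from two fixed vectors in $[0,1]^N$ by swapping their $n$th entries with probability $\frac12$, independently for each $n$. Let $0\le\tau\le N/4$ and $r=\sqrt{\tau/N}$. With probability at least $1-2e^{-\tau}$,*
$$\bar a'-\bar a\le4\,s(a)\,r+6r^2.$$

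*Proof of Lemma 2.* Let $D=\bar a'-\bar a$. Subtract the pooled mean $(\bar a+\bar a')/2$ from $a_n,a_n'$ to obtain $u_n,u_n'\in[-1,1]$, and put $w^2=\frac1{2N}\sum_n(u_n^2+u_n'^2)$ with $w\ge0$.

Swapping the $n$th entries preserves the pooled mean and $w$, and flips the signs of $u_n'-u_n$ and $u_n'^2-u_n^2$. Moreover,
$$\sum_n(u_n'-u_n)^2\le4Nw^2,\qquad\sum_n(u_n'^2-u_n^2)^2\le\sum_n(u_n'^4+u_n^4)\le2Nw^2.$$
Apply (5) to both sums. With probability at least $1-2e^{-\tau}$,
$$D=\frac1N\sum_n(u_n'-u_n)\le\sqrt8\,wr,\qquad w^2-\frac1N\sum_nu_n^2=\frac1{2N}\sum_n(u_n'^2-u_n^2)\le wr.$$

Suppose both hold. We may assume $D>0$, as the claim is otherwise trivial. Since $\bar u=-D/2$, we have $\frac1N\sum_nu_n^2=s(a)^2+D^2/4$. Since $r\le\frac12$, the first inequality gives $D^2/4\le w^2/2$. The second then gives $w^2\le2s(a)^2+2wr$, so $w\le\sqrt2\,s(a)+2r$. Substituting this in the first yields $D\le4s(a)r+4\sqrt2\,r^2$, and $4\sqrt2<6$. ∎

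The next result gives Proposition 5 of Menon et al. (2020) with explicit constants. Setting $p^{\mathrm t}=p^*$ gives their Proposition 2.

**Proposition 3.** *Fix a teacher and a class $\mathcal F$ of predictors with $\mathcal H=\{h_f:f\in\mathcal F\}\subset[0,1]^{\mathcal X}$. Let $M=\mathcal N_\infty(1/N,\mathcal H,2N)<\infty$, $\delta\in(0,1)$ and $\kappa=\log(6M/\delta)$. With probability at least $1-\delta$ over $S$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\tilde R(f;S)+4\sqrt{\frac{\tilde{\mathbb V}_N(f)\,\kappa}{N}}+\frac{9\kappa}{N}+\sqrt C\;\mathbb E_x\|d(x)\|_2,$$
*where $\tilde{\mathbb V}_N(f)=\frac1N\sum_n\big(h_f(x_n)-\tilde R(f;S)\big)^2$.*

*Proof of Proposition 3.* Let $S'$ be an independent copy of $S$, and write $h(S)=(h(x_n))_{n=1}^N$. For $\tau\ge0$, set
$$\rho_h(\tau)=4\,s(h(S))\sqrt{\frac\tau N}+\frac{6\tau+4}{N}.$$
This function is continuous, increasing and concave, and does not depend on $S'$. Let $T$ be the least $\tau\ge0$ such that
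$$\overline{h(S')}-\overline{h(S)}\le\rho_h(\tau)\quad\text{for all }h\in\mathcal H.\tag{6}$$
The left side is at most $1$, so $T\le N/4$.

We claim that $\mathbb P(T>\tau)\le2Me^{-\tau}$ for all $\tau\ge0$. Only $\tau\le N/4$ needs proof. Swapping the $n$th points of $S$ and $S'$ at random, independently for each $n$, preserves their joint law. Condition on the $2N$ points before swapping, and choose a $1/N$-cover of $\mathcal H$ on them with at most $M$ members. Outside an event of probability at most $2Me^{-\tau}$, the conclusion of Lemma 2 holds for every member.

Replacing $h$ by its approximant changes each of the two means by at most $1/N$. It also changes $s$ by at most $1/N$, because $s$ is a seminorm bounded by $\|\cdot\|_\infty$. With $r=\sqrt{\tau/N}\le\frac12$, the total cost is at most $(2+4r)/N\le4/N$. So (6) holds outside that event, which proves the claim.

Now put $\tau=T$ in (6) and average over $S'$. With $\bar T=\mathbb E[T\mid S]$, concavity gives
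$$\mathbb E_x[h(x)]-\overline{h(S)}\le\rho_h(\bar T)\quad\text{for all }h\in\mathcal H.$$
Note that $\kappa\ge\log6>4/3$. By Markov's inequality and convexity of $z\mapsto z_+=\max(z,0)$,
$$\mathbb P(\bar T>\kappa)\le\mathbb E(\bar T-\kappa+1)_+\le\mathbb E(T-\kappa+1)_+\le\int_{\kappa-1}^\infty2Me^{-\tau}\,\mathrm d\tau=\frac e3\,\delta<\delta.$$
Hence, with probability at least $1-\delta$, every $f$ satisfies $\mathbb E_x[h_f(x)]\le\tilde R(f;S)+\rho_{h_f}(\kappa)$. Finally, $6\kappa+4\le9\kappa$, and (3) bounds $R(f)-\mathbb E_x[h_f(x)]=-b$. ∎

### 4.2 Discussion and implications

▷ *Nothing is lost in the constants.* For $N\ge16$, the theorem of Maurer and Pontil (2009) gives the sampling penalty
$$\sqrt{\frac{18\,V_N\log(10M/\delta)}{N}}+\frac{15\log(10M/\delta)}{N-1},$$
where $V_N\ge\tilde{\mathbb V}_N(f)$ is the unbiased sample variance. This is the quantity that Menon et al. abbreviate in $\mathcal O$-notation. Proposition 3 replaces $18,15,10$ by $16,9,6$, and holds for every $N\ge1$. It applies to a random teacher by conditioning on the teacher.

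▷ *Which ideas are borrowed?* Centring the loss in (3) is the standard way to bound a difference of means by total variation. The double sample is due to Vapnik and Chervonenkis (1971), and our covering step follows Maurer and Pontil (2009). Symmetrising squares to compare second moments is also classical (Pollard, 1984, Chapter II). The passage from $T$ to $\bar T$ is the argument of Panchenko (2003, Lemma 1 and Corollary 1), reproved above. His deviation bounds involve the sum of the population and sample variances. Lemma 2 is what lets us keep the sample variance alone.

## 5 Conclusion

Both forms of the bias-variance tradeoff for distillation have short, self-contained proofs. The mean-square form follows by moving a square through averages over labels, instances and teachers. The generalisation form adds two sums of random signs and a convexity argument. Both assume that the teacher is independent of the student's sample. It would be interesting to find an equally elementary treatment of the shared-sample setting of Dao et al. (2021).
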